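# Semiconvex Functions: Extensions from Convex Sets and Superreflexivity

Claude

*Autonomous unpublished manuscript*

We study when a Lipschitz semiconvex function on a convex subset of a Banach space $X$ has a Lipschitz semiconvex extension to $X$. For bounded open convex sets such an extension exists in every $X$, with the same modulus up to a factor depending on the set. It exists for all open convex sets, or for all closed subspaces, if and only if $X$ is superreflexive. For each superreflexive space we find the supremum of the exponents $\alpha$ for which moduli of the form $Ct^\alpha$ can be preserved in extensions from all convex sets. The limiting exponent is settled for UMD spaces and for Banach lattices.

*Keywords:* Semiconvex function, extension, superreflexive space, modulus of smoothness, martingale

*Mathematics Subject Classification:* Primary 26B25; Secondary 46B20, 46B09

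## 1. Introduction

A Lipschitz convex function on a convex subset of a Banach space always has a Lipschitz convex extension to the whole space. For semiconvex functions (Definition 2.1), the known extension theorems depend on the geometry of the space.

Duda and Zajíček [5, Theorem 5.7] extended Lipschitz semiconvex functions from bounded open convex subsets of *superreflexive* spaces; for unbounded sets see [5, Remark 5.11]. They preserve the modulus, up to a constant factor, in two cases [5, Theorem 5.10]: for every modulus if the space has an equivalent norm with modulus of smoothness of power type 2, and for the modulus $Ct^\alpha$ if the power type is $1+\alpha$. Albano, Basco and Cannarsa [1] later treated Hölder moduli on nonconvex domains in $\mathbb R^n$. These proofs use envelopes of smooth functions built from the norm, and smooth norms play a similar role in the extension of convex jets ([2], [3]). The definition of semiconvexity, however, does not involve smoothness, which leads to the following question.

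**Question.** Is smoothness of the space needed for extending Lipschitz semiconvex functions from convex sets, or is it needed only by the method?

*We show that the answer depends on the class of domains.*

(a) For *bounded open* convex sets, no assumption is needed. Theorems 5.7 and 5.10 of [5] hold in every Banach space and for every modulus (Theorem 3.1).

(b) For *arbitrary open* convex sets, and also for *closed subspaces*, Lipschitz semiconvex extensions always exist if and only if the space is superreflexive (Theorem 5.5). This remains true if the given function has a linear modulus and the extension may have any modulus. Moreover, every non-superreflexive space has a closed subspace carrying a Lipschitz semiconvex function with no continuous semiconvex extension, even to a neighbourhood of the origin (Proposition 5.4).

(c) If moduli of the form $Ct^\alpha$ can always be preserved in (b), then the space has Rademacher type $1+\alpha$ and admits equivalent norms with modulus of smoothness of every power type smaller than $1+\alpha$ (Theorem 5.6). For UMD spaces, Banach lattices and spaces $\ell_{1+\alpha}(Z)$, power type $1+\alpha$ is both necessary and sufficient. We do not know whether it is necessary in all spaces.

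The proof of (a) is short. It combines the perspective of a function with the radial projection, which Veselý and Zajíček [10, Theorem 2.3] used to extend d.c. mappings under a renorming assumption.

The main work lies in the necessity parts of (b) and (c). The mean of a semiconvex function can decrease only a little along a martingale with short steps. In Section 4 we find such martingales which travel far and, together with their norming functionals, factor well through a Euclidean space. In Section 5 we tilt the span of the martingale towards a Euclidean subspace. The endpoints hardly move, but the tilted subspace carries a semiconvex function which drops substantially at them. The idea of using graphs over Euclidean subspaces comes from the solution of the complemented subspaces problem by Lindenstrauss and Tzafriri [7].

## 2. Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $B(x,r)$ is an open ball. We write $\langle\cdot,\cdot\rangle$ for the duality on $X\times X^*$. A *Euclidean space* is a finite-dimensional Hilbert space, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$. As in [5], $\mathcal M$ is the set of nondecreasing functions $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$.

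**Definition 2.1.** Let $A\subset X$ be nonempty and convex, and let $\omega\in\mathcal M$. A continuous function $f:A\to\mathbb R$ is *semiconvex with modulus* $\omega$ if
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\lambda(1-\lambda)\|x-y\|\,\omega(\|x-y\|)\tag{1}$$
for all $x,y\in A$ and $\lambda\in[0,1]$. It is *semiconvex* if this holds for some $\omega\in\mathcal M$.

**Remark 2.2.** The following facts are immediate from (1).

(i) A supremum of $L$-Lipschitz functions that are semiconvex with modulus $\omega$ has the same two properties, provided it is finite at one point.

(ii) If $f$ is $L$-Lipschitz, then $\omega$ can be replaced by $\min(\omega,2L)$.

(iii) If $f$ is continuous and $f+Q$ is convex, where $Q$ is a quadratic form (possibly indefinite) with $Q\le c\|\cdot\|^2$ and $c\ge0$, then $f$ is semiconvex with modulus $ct$.

For $1<p\le2$, we call $X$ *$p$-smoothable* if it has an equivalent norm with modulus of smoothness of power type $p$. We need the following results from [5] (Remark 2.13, Corollary 3.6, and Lemmas 2.6 and 5.2–5.4).

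**Lemma 2.3.**

(i) *A semiconvex function with modulus $\varphi$ on an open convex set is locally Lipschitz, and it is semiconvex with a concave modulus $\omega\le4\varphi$.*

(ii) *Let $X$ be superreflexive and let $\varphi\in\mathcal M$ be bounded and concave. Then there is a Lipschitz function $g$ on $X$ such that $g(0)=0$, $g(x)\ge\|x\|\varphi(\|x\|)$, and $-g$ is semiconvex. If $X$ is $(1+\alpha)$-smoothable and $\varphi(t)\le Ct^\alpha$, the modulus of $-g$ can be taken of the form $Dt^\alpha$.*

(iii) *If the norm has modulus of smoothness of power type $r\in(1,2]$, then the derivative of $\|\cdot\|^r$ is $(r-1)$-Hölder on $X$.*

All martingales below are defined on finite probability spaces and start at $0$. Let $\Delta_N=\{-1,1\}^N$, and let $\mathbb E$ denote the average over $s\in\Delta_N$. We write $s|t=(s_1,\dots,s_t)$, and $\Delta_{<N}$ for the set of sign sequences of length less than $N$, including the empty one. A *dyadic martingale* has the form
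$$M_t(s)=\sum_{i\le t}s_i\,x_{s|i-1},\qquad 0\le t\le N,$$
for some vectors $x_\nu$, $\nu\in\Delta_{<N}$. The next two theorems are due to Pisier [9, Section 3] and James [6].

**Theorem P.**

(i) *$X$ is superreflexive if and only if it is $p$-smoothable for some $p\in(1,2]$.*

(ii) *$X$ is $p$-smoothable if and only if, for some $C$, all dyadic martingales in $X$ satisfy $\mathbb E\|M_N\|^p\le C\sum_t\mathbb E\|M_t-M_{t-1}\|^p$.*

(iii) *Let $1<q\le2$. Suppose that, for some $C$, we have $\|M_n\|_{L_2}\le Cn^{1/q}$ for all $n$ and all martingales with differences in $B_X$. Then $X$ is $r$-smoothable for every $1<r<q$.*

**Theorem J.** *If $X$ is not superreflexive, then for each $n$ there are $z_1,\dots,z_n\in B_X$ and $z_1^*,\dots,z_n^*\in B_{X^*}$ such that $\langle z_i,z_j^*\rangle$ equals $1/2$ for $j\le i$ and $0$ for $j>i$.*

Recall that $X$ has *type $p$* if $\|\sum s_tx_t\|_{L_2}\le C(\sum\|x_t\|^p)^{1/p}$ for some $C$ and all finite sequences $(x_t)$. Besides Dvoretzky's theorem and Kahane's inequality, we use two facts about a superreflexive $X$ (see [4, Chapters 11–13 and 19]). By Pisier's $K$-convexity theorem, the projections $\chi\mapsto\sum_t s_t\,\mathbb E(s_t\chi)$ on $L_2(\Delta_N;X^*)$ are bounded uniformly in $N$. By the Maurey–Pisier theorem, Gaussian and Rademacher sums have equivalent $L_2$-norms, both in $X$ and in $X^*$.

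## 3. Existence of extensions

**Theorem 3.1.** *Let $X$ be an arbitrary Banach space and let $\Omega\subset X$ be an open convex set with $B(x_0,r)\subset\Omega\subset B(x_0,R)$. Put $\kappa=1+R/r$. If $f$ is $L$-Lipschitz and semiconvex on $\Omega$ with modulus $\varphi\in\mathcal M$, then $f$ has a $4\kappa L$-Lipschitz extension to $X$ which is semiconvex with modulus $4\kappa^2\varphi$.*

**Proof.** We may assume that $x_0=0$ and $f(0)=0$. Let $\omega\le4\varphi$ be a concave modulus of $f$, and extend $f$ continuously to $\overline\Omega$. Applying (1) to $\rho x,\rho y$ and letting $\rho\nearrow1$, we see that (1) holds on $\overline\Omega$. Also $|f|\le LR$.

Let $\mu$ be the Minkowski functional of $\Omega$. The function $\tau=\max(1,\mu)$ is convex and $(1/r)$-Lipschitz. Define
$$P(x,t)=tf(x/t)+2LR(t-1)\quad(t\ge\tau(x)),\qquad F(x)=P(x,\tau(x)).$$
Then $F=f$ on $\Omega$. For $t'>t\ge\tau(x)$,
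$$t'f(x/t')-tf(x/t)\ge-(t'-t)LR-tL\|x\|\Big(\frac1t-\frac1{t'}\Big)\ge-2LR(t'-t),$$
so $P(x,\cdot)$ is nondecreasing.

Let $x,y\in X$ with $s:=\tau(x)\ge t:=\tau(y)$, and put $a=x/s$, $b=y/t$. Since $s(a-b)=x-y-(s-t)b$, we have
$$\|a-b\|\le s\|a-b\|\le\kappa\|x-y\|.\tag{2}$$
Hence $|F(x)-F(y)|\le sL\|a-b\|+3LR(s-t)\le4\kappa L\|x-y\|$.

Now let $z=\lambda x+(1-\lambda)y$, $m=\lambda s+(1-\lambda)t$ and $\theta=\lambda s/m$. Then $\tau(z)\le m$ and $z/m=\theta a+(1-\theta)b$. Therefore
$$F(z)\le P(z,m)\le\lambda F(x)+(1-\lambda)F(y)+m\theta(1-\theta)\|a-b\|\,\omega(\|a-b\|).$$
Here $m\theta(1-\theta)=\lambda(1-\lambda)st/m\le\lambda(1-\lambda)s$. By (2) and the concavity of $\omega$, the function $F$ is semiconvex with modulus $\kappa^2\omega$. □

In superreflexive spaces the method of [5] applies to all convex sets, once subgradients are available without interior points.

**Lemma 3.2.** *Let $f$ be $L$-Lipschitz and semiconvex with modulus $\omega$ on a convex set $A$, and let $a\in A$. Then there is $x_a^*\in X^*$ with $\|x_a^*\|\le L$ and*
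$$\langle x-a,x_a^*\rangle\le f(x)-f(a)+\|x-a\|\,\omega(\|x-a\|),\qquad x\in A.$$

**Proof.** On the convex cone $K=\bigcup_{t>0}t(A-a)$, put $\pi(h)=\limsup_{t\to0+}(f(a+th)-f(a))/t$. Then $|\pi(h)|\le L\|h\|$. By (1), $\pi$ is sublinear and $\pi(x-a)$ does not exceed the right-hand side of the desired inequality. The function $h\mapsto\inf_{k\in K}(\pi(k)+L\|h-k\|)$ is finite and sublinear on $X$. It is at most $L\|\cdot\|$ on $X$ and at most $\pi$ on $K$. Take for $x_a^*$ any of its linear minorants. □

**Proposition 3.3.** *Let $X$ be superreflexive and let $f$ be Lipschitz and semiconvex on a convex set $A\subset X$. Then $f$ has a Lipschitz semiconvex extension to $X$. If $X$ is $(1+\alpha)$-smoothable and $f$ has modulus $Ct^\alpha$, the extension can be chosen with modulus $Dt^\alpha$ for some $D$.*

**Proof.** By Remark 2.2(ii), $f$ has a bounded modulus. Its least concave majorant $\varphi$ is bounded and belongs to $\mathcal M$, and in the second case we can have $\varphi(t)\le Ct^\alpha$. With $g$ from Lemma 2.3(ii) and $x_a^*$ from Lemma 3.2, put
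$$F(x)=\sup_{a\in A}\big(f(a)+\langle x-a,x_a^*\rangle-g(x-a)\big).$$
Then $F=f$ on $A$, and Remark 2.2(i) applies. □

## 4. Martingales which factor through Euclidean spaces

**Definition 4.1.** A *test* in $X$ consists of a Euclidean space $H$, a linear map $u:H\to X$, a dyadic martingale $(\xi_t)_{t\le N}$ in $H$, and a map $\psi:\Delta_N\to B_{X^*}$ such that
$$\mathbb E\langle u\xi_N,\psi\rangle\ge1.\tag{3}$$
We put $M_t=u\xi_t$, $d_t=M_t-M_{t-1}$, and
$$\Gamma=\big(\mathbb E|\xi_N|^2\cdot\mathbb E|u^*\psi|^2\big)^{1/2},\qquad V_p=\sum_{t=1}^N\mathbb E\|d_t\|^p.$$

Note that $\Gamma\ge1$. If the left-hand side of (3) is only known to be at least $\gamma>0$, we get a test by dividing $u$ by $\gamma$. By the Hahn–Banach theorem, a test in a subspace can be regarded as a test in $X$.

Given vectors $x_\nu$ ($\nu\in\Delta_{<N}$) and a map $\psi$, the *standard choice* is $H=\ell_2(\Delta_{<N})$, $ue_\nu=x_\nu$ and $\xi_t(s)=\sum_{i\le t}s_ie_{s|i-1}$. In this case $|\xi_N|$ is constant and
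$$\Gamma^2=N\,\mathbb E\sum_\nu\langle x_\nu,\psi\rangle^2.\tag{4}$$

**Lemma 4.2.** *If $X$ is not superreflexive, then for each $N$ it contains a test of length $N$ with $\Gamma=1$, $|\xi_N|$ constant, and $\|d_t\|\le8/N$ for all $t$.*

**Proof.** Apply Theorem J with $n=2^N$, put $z_0=0$, and identify $\Delta_N$ with $\{1,\dots,2^N\}$ lexicographically. The sequences extending a given $\nu$ form an interval $(a,b]$; put $y_\nu=2(z_b-z_a)$. Then $\|y_\nu\|\le4$, and $\langle y_\nu,z_s^*\rangle$ equals $1$ if $s$ extends $\nu$ and $0$ otherwise.

Set $x_\nu=(y_{(\nu,1)}-y_{(\nu,-1)})/N$ and $\psi(s)=z_s^*$. Then $\langle x_\nu,\psi(s)\rangle=s_t/N$ if $\nu=s|t-1$, and $\langle x_\nu,\psi(s)\rangle=0$ if $s$ does not extend $\nu$. The standard choice gives the required test. □

In the rest of this section, $0<\alpha\le1$ and $p=1+\alpha$.

**Lemma 4.3.** *Let $X$ be superreflexive, and suppose that*
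$$p_0:=\sup\{r\in(1,2]: X\text{ is }r\text{-smoothable}\}<p.$$
*Then $X$ contains tests with arbitrarily small $\Gamma^{2\alpha}V_p$.*

**Proof.** Choose $1<r<p_0<q<p$ so close to $p_0$ that
$$2\alpha\Big(\frac1r-\frac1q\Big)+1-\frac pq<0,\tag{5}$$
and define $\sigma>2$ by $1/\sigma=1/r-1/2$. The conclusion is invariant under renorming, so we assume that the norm has modulus of smoothness of power type $r$. The letter $C$ denotes constants independent of the integers $N$ and $m$ below. We write $\mathbf P$ and $\mathbf E$ for probability and expectation on spaces other than $\Delta_N$.

*Step 1.* Let $c_n$ be the supremum of $\mathbf E\|M_n\|$ over all martingales with differences in $B_X$. The sequence $(c_n)$ is nondecreasing and $c_1=1$. For any such martingale, Doob's inequality gives $\mathbf P(\max_{k\le n}\|M_k\|>2c_n)\le1/2$. When the norm first exceeds $3jc_n$, it is at most $(3j+1)c_n$. Restarting the martingale at that moment, we get by induction
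$$\mathbf P\big(\max_{k\le n}\|M_k\|>3jc_n\big)\le2^{-j},\qquad\text{and so}\qquad\|M_n\|_{L_\sigma}\le Cc_n.\tag{6}$$
Since $q>p_0$, Theorem P(iii) shows that $c_nn^{-1/q}$ is unbounded.

Fix $N\ge2$. By monotonicity, the sequence $c_{N^k}N^{-k/q}$ is also unbounded, so infinitely many of its terms exceed all preceding ones. Hence there are arbitrarily large $m$ with
$$c_{Nm}\ge N^{1/q}c_m\qquad\text{and}\qquad c_{Nm}\ge m^{1/q}.$$
Take a martingale of length $Nm$, with differences in $B_X$, such that $\mathbf E\|M_{Nm}\|\ge c_{Nm}/2$. Put $D_t=(M_{tm}-M_{(t-1)m})/c_{Nm}$ for $1\le t\le N$. These are martingale differences with respect to a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. By (6),
$$\mathbf E\Big\|\sum_tD_t\Big\|\ge\frac12,\qquad\|D_t\|_{L_\sigma}\le\delta:=CN^{-1/q}.\tag{7}$$
By the orthogonality of scalar martingale differences,
$$\mathbf E\big(\langle D_t,x^*\rangle^2\mid\mathcal F_{t-1}\big)\le\varepsilon^2\|x^*\|^2\quad(x^*\in X^*),\qquad\varepsilon:=m^{1/2-1/q}.\tag{8}$$
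Since $q<2$, we have $\varepsilon\to0$ as $m\to\infty$.

*Step 2.* We estimate
$$W:=\sup_{x^*\in B_{X^*}}\sum_t\langle D_t,x^*\rangle^2=\sup_{\theta\in\mathbb R^N,\ |\theta|=1}\Big\|\sum_t\theta_tD_t\Big\|^2.$$
Let $J$ be the derivative of $\|\cdot\|^r$, so that $\|J(x)\|\le2\|x\|^{r-1}$. By Lemma 2.3(iii),
$$\|x+y\|^r\le\|x\|^r+\langle y,J(x)\rangle+C\|y\|^r.$$
Iterating this and using Hölder's inequality, we obtain for $|\theta|=1$
$$\Big\|\sum_t\theta_tD_t\Big\|^r\le C\Big(\sum_t\|D_t\|^\sigma\Big)^{r/\sigma}+Z_\theta,\qquad Z_\theta:=\sum_t\theta_t\Big\langle D_t,J\Big(\sum_{i<t}\theta_iD_i\Big)\Big\rangle.$$
By (7) and (8), $\|Z_\theta\|_{L_2}\le2\varepsilon N(N\delta)^{r-1}$. Let $\mathcal N$ be a finite $\frac12$-net in the unit sphere of $\mathbb R^N$. Then $W\le4\max_{\theta\in\mathcal N}\|\sum\theta_tD_t\|^2$. Consequently, if $m$ is large enough,
$$\mathbf EW\le CN^{2/\sigma}\delta^2+C\sum_{\theta\in\mathcal N}\mathbf E|Z_\theta|^{2/r}\le CN^{2/\sigma-2/q}.\tag{9}$$

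*Step 3.* We choose at random an atom $A_\nu$ of $\mathcal F_t$ for each $\nu\in\Delta_t$, $0\le t\le N$. The atom $A_\emptyset$ is the whole space. Given the atoms of the levels below $t$, those of level $t$ are chosen independently, and each $A_{(\nu,\pm1)}$ is drawn according to $\mathbf P(\cdot\mid A_\nu)$.

For $\nu\in\Delta_t$, $t\ge1$, let $D_\nu$ be the value of $D_t$ on $A_\nu$. For each $s\in\Delta_N$, the sequence $(D_{s|t})_t$ has the same law as $(D_t)_t$. Let $\psi(s)\in B_{X^*}$ be a norming functional of $\sum_tD_{s|t}$, chosen as a function of $A_s$. If $s$ does not extend $\nu$, then $A_\nu$ and $A_s$ are conditionally independent given the atom at the immediate predecessor of $\nu$. In that case, the martingale property and (8) give
$$\mathbf E\langle D_\nu,\psi(s)\rangle=0,\qquad\mathbf E\langle D_\nu,\psi(s)\rangle^2\le\varepsilon^2.\tag{10}$$

Put $x_\nu=D_{(\nu,1)}-D_{(\nu,-1)}$ and consider the random variables
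$$\gamma=\mathbb E\sum_ts_t\langle x_{s|t-1},\psi(s)\rangle,\qquad U_1=\mathbb E\sum_\nu\langle x_\nu,\psi(s)\rangle^2,\qquad U_2=\mathbb E\sum_t\|x_{s|t-1}\|^2.$$
By (7), (9) and (10), for large $m$ we have $\mathbf E\gamma\ge1/2$ and
$$\mathbf EU_1\le2\,\mathbf EW+2^{N+2}\varepsilon^2\le CN^{2/\sigma-2/q}=:b_1,\qquad\mathbf EU_2\le4N\delta^2=:b_2.$$
Thus $8\gamma-\sqrt{U_1/b_1}-\sqrt{U_2/b_2}$ has positive expectation. Fix an outcome at which it is positive, and make the standard choice for the vectors $x_\nu/\gamma$ and the map $\psi$. By (4) and Hölder's inequality, the resulting test satisfies
$$\Gamma^2\le64Nb_1\le CN^{2/r-2/q},\qquad V_p\le N^{1-p/2}(64b_2)^{p/2}\le CN^{1-p/q}.$$
By (5), $\Gamma^{2\alpha}V_p\to0$ as $N\to\infty$. □

**Lemma 4.4.** *If $X$ is superreflexive and does not have type $p$, then it contains tests with $\Gamma$ bounded and $V_p$ arbitrarily small.*

**Proof.** Choose $x_1,\dots,x_N$ with $\|\sum s_tx_t\|_{L_2}=1$ and $\sum\|x_t\|^p$ arbitrarily small. The constants $C$ below depend only on $X$. Apply $K$-convexity to a norming element of $L_2(\Delta_N;X^*)$, and then Kahane's inequality. This gives $x_t^*\in X^*$ with $\sum\langle x_t,x_t^*\rangle=1$ and $\|\sum s_tx_t^*\|_{L_4}\le C$.

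Define $v:\ell_2^N\to X$ and $w:\ell_2^N\to X^*$ by $ve_t=x_t$ and $we_t=x_t^*$. Write $v^*w=BO$, with $B$ positive semidefinite and $O$ orthogonal. If $g$ is a standard Gaussian vector, then
$$\operatorname{tr}B=\mathbf E\langle vOg,wg\rangle\le\|vg\|_{L_2}\|wg\|_{L_2}\le C.$$
Put $S=(B+N^{-1}I)^{1/2}$, $u=vS^{-1}$ and $\xi_t(s)=\sum_{i\le t}s_iSe_i$. Then
$$\mathbb E|\xi_N|^2=\operatorname{tr}B+1,\qquad\mathbb E|u^*ws|^2=\operatorname{tr}(S^{-2}B^2)\le\operatorname{tr}B.$$
Let $\psi(s)=ws/\lambda$ if $\|ws\|\le\lambda$, and $\psi(s)=0$ otherwise. For a sufficiently large $\lambda$ depending only on $X$,
$$\lambda\,\mathbb E\langle u\xi_N,\psi\rangle\ge1-\lambda^{-1}\mathbb E\big(\|vs\|\,\|ws\|^2\big)\ge\tfrac12.$$
Replacing $u$ by $2\lambda u$, we get a test with $\Gamma\le C$ and $V_p=(2\lambda)^p\sum\|x_t\|^p$. □

**Lemma 4.5.** *If a Banach space $Z$ is not $p$-smoothable, then $\ell_p(Z)$ contains tests with $\Gamma=1$ and $V_p$ arbitrarily small.*

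**Proof.** By Theorem P(ii), there are dyadic martingale differences $\zeta_t(s)=s_tz_{s|t-1}$ in $Z$ with $\|\sum\zeta_t\|_{L_p}=1$ and $\sum\mathbb E\|\zeta_t\|^p$ arbitrarily small. Let $\chi\in L_{p'}(\Delta_N;Z^*)$ be a norming element of $\sum\zeta_t$, where $p'$ is the conjugate exponent. Put $a_t=\mathbb E\langle\zeta_t,\chi\rangle$ and $\gamma=\sum a_t^+\ge1$.

Let $\epsilon=(\epsilon_\nu)_{\nu\in\Delta_{<N}}$ be independent uniform signs, and write $\epsilon*\nu=(\nu_i\epsilon_{\nu|i-1})_i$. For each $s$, the sequence $\epsilon*s$ is uniformly distributed on $\Delta_N$. The $Z$-valued $L_p$-space of functions of $\epsilon$ embeds isometrically in $\ell_p(Z)$. In this space and its dual, define
$$x_\nu(\epsilon)=\epsilon_\nu z_{\epsilon*\nu},\qquad\psi(s)(\epsilon)=\chi(\epsilon*s).$$
Then $s_tx_{s|t-1}(\epsilon)=\zeta_t(\epsilon*s)$, so $\|x_{s|t-1}\|=\|\zeta_t\|_{L_p}$ and $\langle x_{s|t-1},\psi(s)\rangle=s_ta_t$. If $s$ does not extend $\nu$, then $\epsilon_\nu$ is independent of $(\epsilon*\nu,\epsilon*s)$, and $\langle x_\nu,\psi(s)\rangle=0$.

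For $\nu$ of length $t-1$, put $ue_\nu=x_\nu/(\gamma\sqrt{a_t})$ if $a_t>0$, and $ue_\nu=0$ otherwise. Let $\xi_t(s)=\sum_{i\le t}s_i(a_i^+)^{1/2}e_{s|i-1}$. Then $\langle u\xi_N,\psi\rangle=1$, $|\xi_N|^2=\gamma$, $|u^*\psi|^2=1/\gamma$, and $V_p\le\sum\mathbb E\|\zeta_t\|^p$. □

**Corollary 4.6.** *Suppose that one of the following conditions holds.*

(a) *$X$ is not $r$-smoothable for some $1<r<p$.*

(b) *$X$ does not have type $p$.*

(c) *$X=\ell_p(Z)$ and $Z$ is not $p$-smoothable.*

*Then every closed subspace of finite codimension in $X$ contains tests with arbitrarily small $\Gamma^{2\alpha}V_p$.*

**Proof.** Conditions (a) and (b) pass to such subspaces, so Lemmas 4.2–4.4 apply. In case (c), the subspace is the kernel of a bounded finite-rank projection $P$. The norm of $P$ on the $k$-th tail of $\ell_p(Z)$ tends to $0$. Shift a test from Lemma 4.5 into a distant tail and replace $u$ by $(I-P)u$. This changes $\Gamma$, $V_p$ and the left-hand side of (3) arbitrarily little, and it remains to normalize $u$. □

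## 5. Non-extendable functions and characterizations

In the next three statements, numbers $\eta_n\in(0,1]$ and classes $\mathcal C_n$ of tests ($n\in\mathbb N$) are given. We assume that *every closed subspace of finite codimension in $X$ contains a test from each $\mathcal C_n$*. In particular, $X$ is infinite-dimensional. By rescaling the inner product of $H$, which changes neither $\Gamma$ nor $(M_t)$, we normalize all tests so that $\mathbb E|\xi_N|^2=1$.

The objects belonging to the $n$-th test carry the index $n$. The terminal values of its two martingales are denoted by $\xi^n$ and $M^n$.

**Lemma 5.1.** *One can choose a test from each $\mathcal C_n$, a closed subspace $Y\subset X$, unit vectors $w_n\in Y$, maps $y_n:\Delta_{N_n}\to Y$, functionals $w_n^*\in X^*$, functions $G_n:X\to[0,\infty)$, and bounded operators $T_n$ from $X$ into Euclidean spaces, with the following properties.*

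(a) *$\|w_n^*\|\le4$, $G_n$ is $4$-Lipschitz, and $G_n(0)=0$.*

(b) *The function $2\Gamma_n^2|T_n\cdot|^2-G_n$ is convex on $X$, and $|T_ny|\le4\|y\|/\eta_n$ for $y\in Y$.*

(c) *$\|y_n-M^n\|\le2\eta_n|\xi^n|$ and $\mathbb EG_n(y_n)\ge3/4$.*

(d) *If $x=\rho w_n+Ry_n(s)$ with $\rho,R\in\mathbb R$, then $\langle x,w_n^*\rangle=\rho$ and $G_n(x)=G_n(Ry_n(s))$, while $\langle x,w_m^*\rangle=G_m(x)=0$ for $m\ne n$.*

**Proof.** For each finite-dimensional $Z\subset X$ there is a closed subspace $X_Z$ of finite codimension such that $\|z\|\le2\|z+x\|$ for $z\in Z$ and $x\in X_Z$. Following Mazur's construction, we choose finite-dimensional subspaces
$$E_1,\ E_1',\ \mathbb Rw_1,\ E_2,\ E_2',\ \mathbb Rw_2,\ \dots$$
in this order. Each is taken inside $X_Z$ for all sums $Z$ of initial segments of the list chosen so far. We take $E_n=u_n(H_n)$ for a test from $\mathcal C_n$. By Dvoretzky's theorem, we can take $E_n'=v_n(H_n)$, where $v_n$ is linear and $|h|\le\|v_nh\|\le2|h|$. The sum of the listed spaces is direct, and its coordinate projections have norm at most $4$.

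Let $Y$ be the closed linear span of all $w_n$ and all spaces $(u_n+\eta_nv_n)(H_n)$. Put $y_n=(u_n+\eta_nv_n)\xi^n$.

By the Hahn–Banach theorem, there are functionals $\tilde\psi_n(s)$ of norm at most $4$ which agree with $\psi_n(s)$ on $E_n$ and vanish on the other listed spaces. In the same way, choose $w_n^*$ of norm at most $4$ which equals $1$ at $w_n$ and vanishes on the other listed spaces.

Let $K_n$ be the convex hull of $0$ and the functionals $\tilde\psi_n(s)$. On $\operatorname{span}K_n$, add a small positive definite form to $|u_n^*\cdot|^2$. This gives a Euclidean norm $|\cdot|_n$ with
$$|u_n^*x^*|\le|x^*|_n,\qquad\mathbb E|\tilde\psi_n|_n^2\le2\Gamma_n^2.$$
Define $T_n:X\to(\operatorname{span}K_n,|\cdot|_n)$ by $(T_nx,x^*)_n=\langle x,x^*\rangle$. We take for $G_n$ a Moreau regularization of the support function of $K_n$:
$$G_n(x)=\max_{x^*\in K_n}\Big(\langle x,x^*\rangle-\frac{|x^*|_n^2}{8\Gamma_n^2}\Big)=2\Gamma_n^2|T_nx|_n^2-\frac{\operatorname{dist}_n^2(4\Gamma_n^2T_nx,K_n)}{8\Gamma_n^2}.$$

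The first formula gives (a) and (d). Taking $x^*=\tilde\psi_n(s)$ in it and using (3), we get $\mathbb EG_n(y_n)\ge1-1/4$, and (c) follows. The second formula gives the convexity in (b).

Finally, $|T_nu_nh|_n\le|h|$, and $T_n$ vanishes on the listed spaces other than $E_n$. If $y$ lies in the algebraic span defining $Y$, then its coordinates in $E_n$ and $E_n'$ are $u_nh$ and $\eta_nv_nh$ for some $h$. Hence $|T_ny|_n\le|h|\le4\|y\|/\eta_n$, and (b) follows by continuity. □

**Lemma 5.2.** *Let $a\in X$ and $R,\ell>0$. Let $F$ be $L$-Lipschitz and semiconvex with modulus $\omega$ on a convex set containing all points $a+RM_t^n(s)$ and $a+Ry_n(s)$. If*
$$F(a+Ry_n(s))=F(a)-\ell R\,G_n(y_n(s))\quad\text{for all }s,\tag{11}$$
*then*
$$\tfrac34\ell\le2L\eta_n+\sum_t\mathbb E\,\|d_t^n\|\,\omega(2R\|d_t^n\|).\tag{12}$$

**Proof.** Inequality (1) with $\lambda=1/2$ gives
$$\mathbb EF(a+RM_{t-1}^n)\le\mathbb EF(a+RM_t^n)+R\,\mathbb E\,\|d_t^n\|\,\omega(2R\|d_t^n\|).$$
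By Lemma 5.1(c) and (11),
$$\mathbb EF(a+RM^n)\le\mathbb EF(a+Ry_n)+2LR\eta_n\le F(a)-\tfrac34\ell R+2LR\eta_n.$$
Sum the first inequality over $t$, use the second, and divide by $R$. □

**Proposition 5.3.** *Put $R_n=32\Gamma_n^2/\eta_n^2$. There are an open convex set $\Omega\subset X$ and Lipschitz functions $f:Y\to\mathbb R$ and $\tilde f:\Omega\to\mathbb R$, both semiconvex with linear modulus, with the following property. If $f$ or $\tilde f$ has an $L$-Lipschitz extension to $X$ which is semiconvex with modulus $\omega$, then*
$$\tfrac34\le2L\eta_n+\sum_t\mathbb E\,\|d_t^n\|\,\omega(2R_n\|d_t^n\|)\quad\text{for all }n.\tag{13}$$

**Proof.** Put $g_n(x)=R_nG_n(x/R_n)$ and $S_n=\eta_nT_n/4$. Then $g_n$ is nonnegative and $4$-Lipschitz, $|S_n\cdot|^2-g_n$ is convex on $X$, and $|S_ny|\le\|y\|$ on $Y$. Fix $\rho_n>\max_sg_n(R_ny_n(s))$.

*Step 1: the subspace.* Define $f=\sup_n(w_n^*-g_n)$ on $Y$. By Remark 2.2, $f$ is $8$-Lipschitz and semiconvex with modulus $t$. By Lemma 5.1(d), the supremum is attained by the $n$-th term at $\rho_nw_n$ and at all points $\rho_nw_n+R_ny_n(s)$. Thus every extension of $f$ satisfies (11) with $a=\rho_nw_n$, $R=R_n$ and $\ell=1$. Lemma 5.2 gives (13).

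*Step 2: the open set.* Fix $n$, and let $(\theta_j)$ be a finite $\frac12$-net in the unit sphere of the target space of $S_n$. The functionals $x\mapsto(S_nx,\theta_j)$ have norm at most $1$ on $Y$. So they can be written as $y_j^*+z_j^*$, where $y_j^*\in B_{X^*}$ and $z_j^*$ vanishes on $Y$. Hence $|S_nx|\le2\|x\|+2\max_j|\langle x,z_j^*\rangle|$, and
$$|S_nx|^2-q_n(x)\le8\|x\|^2,\qquad\text{where }q_n(x):=8\sum_j\langle x,z_j^*\rangle^2.$$
By Remark 2.2(iii), $q_n-g_n$ is semiconvex on $X$ with modulus $8t$.

Write $d(x)=\operatorname{dist}(x,Y)$, and choose $A_n\ge1$ with $q_n\le A_nd^2$ and $\|q_n'\|\le A_nd$. Put $B_n=A_n+2\rho_nA_n^2$, $b_n=4n+B_nn^2$, and
$$\Omega=\{x\in X:\ \langle x,w_n^*\rangle+B_nd(x)^2<b_n+2\rho_n\ \text{ for all }n\}.$$
The $n$-th condition holds throughout $B(0,n)$. Hence $\Omega$ is an open convex set containing $0$. Define
$$h_n=w_n^*-b_n+q_n-g_n,\qquad\tilde f=\sup_nh_n^+\quad\text{on }\Omega.$$

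On $\Omega$ we have $h_n<2\rho_n(1-A_n^2d^2)$. So each point of $\Omega$ either has a neighbourhood on which $h_n<0$, or lies in the open convex set $\{d<1/A_n\}$, on which $h_n$ is $9$-Lipschitz. As $\Omega$ is convex, $h_n^+$ is $9$-Lipschitz on $\Omega$. Since $h_n^+(0)=0$, Remark 2.2(i) shows that $\tilde f$ is $9$-Lipschitz and semiconvex with modulus $8t$.

Let $a=(b_n+\rho_n)w_n$. The points $a$ and $a+R_ny_n(s)$ lie in $Y$, where $d$ and all $q_m$ vanish. By Lemma 5.1(d), these points belong to $\Omega$, and at each of them $h_n>0$ and $h_m=-b_m<0$ for $m\ne n$. Thus every extension of $\tilde f$ satisfies (11) with $R=R_n$ and $\ell=1$, and (13) follows again. □

With a nonlinear modulus, the construction can be carried out at small scales. It then also excludes extensions that are not Lipschitz.

**Proposition 5.4.** *Let $X$ be non-superreflexive. Then there are a closed subspace $Y$ and a Lipschitz function $f$ on $Y$, semiconvex with modulus $32t^{1/3}$, such that no semiconvex function on a ball $B(0,r)\subset X$ agrees with $f$ on $B(0,r)\cap Y$.*

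**Proof.** Let $(k_n)$ be a sequence of positive integers in which every positive integer occurs infinitely often. Subspaces of finite codimension in $X$ are not superreflexive. So we can apply Lemma 5.1 with $\eta_n=k_n^{-4}$ and with the tests of length $n$ from Lemma 4.2. Put
$$f(y)=\sup_n\ k_n^{-3}\big(\langle y,w_n^*\rangle-k_n^{-1}G_n(k_ny)\big),\qquad y\in Y.$$
By Lemma 5.1(b) and Remark 2.2, the $n$-th term is $8$-Lipschitz and semiconvex with modulus
$$k_n^{-3}\min(8,32k_n^9t)\le32t^{1/3}.$$
Hence $f$ is $8$-Lipschitz and semiconvex with modulus $32t^{1/3}$.

Suppose that $F$ is semiconvex with modulus $\omega$ on $B(0,r)$ and agrees with $f$ on $B(0,r)\cap Y$. By Lemma 2.3(i), after decreasing $r$ we may assume that $F$ is $L$-Lipschitz. Fix an integer $k>\max(50/r,3L)$, and consider any $n$ with $k_n=k$.

We have $\|M_t^n\|\le8$, $\|y_n\|\le10$ and $G_n(y_n)\le40$. By Lemma 5.1(d), the hypotheses of Lemma 5.2 hold with $a=(40/k)w_n$, $R=1/k$ and $\ell=k^{-3}$. Therefore
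$$\tfrac34k^{-3}\le2Lk^{-4}+8\,\omega\big(16/(kn)\big).$$
Letting $n\to\infty$ with $k_n=k$ gives $k\le8L/3$, a contradiction. □

We can now prove the characterizations stated in the Introduction.

**Theorem 5.5.** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ is superreflexive.*

(ii) *Every Lipschitz semiconvex function on a convex subset of $X$ has a Lipschitz semiconvex extension to $X$.*

(iii) *Every Lipschitz function on an open convex subset of $X$ which is semiconvex with linear modulus has a Lipschitz semiconvex extension to $X$.*

(iv) *Every Lipschitz function on a closed subspace of $X$ which is semiconvex with linear modulus has a Lipschitz semiconvex extension to $X$.*

(v) *Every Lipschitz semiconvex function on a closed subspace of $X$ has a semiconvex extension to $X$.*

**Proof.** Proposition 3.3 gives (i) ⇒ (ii), and (ii) implies (iii), (iv) and (v).

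Suppose that $X$ is not superreflexive. Then (v) fails by Proposition 5.4. Apply Proposition 5.3 with $\eta_n=1/n$ and with the tests of length $n^3$ from Lemma 4.2. Then $R_n=32n^2$, and the right-hand side of (13) is at most $2L/n+8\omega(512/n)$. This tends to $0$ for every $L$ and every $\omega\in\mathcal M$. So (iii) and (iv) fail. □

**Theorem 5.6.** *Let $0<\alpha\le1$ and $p=1+\alpha$. Call an extension to $X$ admissible if it is Lipschitz and semiconvex with modulus $Dt^\alpha$ for some $D$. Consider the following statements.*

(i) *$X$ is $p$-smoothable.*

(ii) *Every Lipschitz function on a convex subset of $X$ which is semiconvex with a modulus $Ct^\alpha$ has an admissible extension.*

(iii) *Every Lipschitz function on an open convex subset of $X$ which is semiconvex with linear modulus has an admissible extension.*

(iv) *Every Lipschitz function on a closed subspace of $X$ which is semiconvex with linear modulus has an admissible extension.*

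(v) *$X$ has type $p$ and is $r$-smoothable for every $1<r<p$.*

*Then (i) ⇒ (ii) ⇒ (iii) ⇒ (v) and (ii) ⇒ (iv) ⇒ (v). If $X$ is a UMD space or a Banach lattice, all five statements are equivalent. If $X=\ell_p(Z)$ for a Banach space $Z$, then each of (i)–(iv) holds if and only if $Z$ is $p$-smoothable.*

**Proof.** Proposition 3.3 gives (i) ⇒ (ii). Since $\min(Ct,2L)$ is bounded by a multiple of $t^\alpha$, Remark 2.2(ii) shows that (ii) implies (iii) and (iv).

Suppose that one of the conditions of Corollary 4.6 holds. Apply Proposition 5.3 with $\eta_n=1/n$ and with the tests satisfying $\Gamma^{2\alpha}V_p\le n^{-3}$. For $\omega(t)=Dt^\alpha$, the right-hand side of (13) is at most
$$\frac{2L}{n}+D\,(64n^2)^\alpha\,n^{-3},$$
which tends to $0$. So (iii) and (iv) both fail. Consequently, each of them implies (v) and, when $X=\ell_p(Z)$, implies that $Z$ is $p$-smoothable.

If $Z$ is $p$-smoothable, then so is $\ell_p(Z)$, by Theorem P(ii) applied in each coordinate. In a UMD space (a space in which martingale differences are unconditional in $L_p$), type $p$ gives the inequality of Theorem P(ii), so (v) ⇒ (i). Finally, a Banach lattice of type $p\in(1,2]$ is $p$-smoothable [8, Section 1.f]. □

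**Corollary 5.7.** *For every superreflexive $X$, the supremum of the numbers $\alpha\in(0,1]$ for which Theorem 5.6(ii) holds equals*
$$\sup\{p\in(1,2]: X\text{ is }p\text{-smoothable}\}-1.$$
*For an infinite-dimensional space $L_r(\mu)$, $1<r<\infty$, that statement holds if and only if $\alpha\le\min(r,2)-1$.*

**Proof.** The first assertion follows from (i) ⇒ (ii) ⇒ (v). The space $L_r(\mu)$ is $\min(r,2)$-smoothable and has no larger type. □

**Remark 5.8.** (i) In a non-superreflexive space, the two constants in Theorem 3.1 cannot both be made independent of $\Omega$. Otherwise, take $\tilde f$ from the proof of Theorem 5.5 and extend its restrictions to the sets $\Omega\cap B(0,n)$ with uniform constants. The pointwise limit along a free ultrafilter would be a Lipschitz semiconvex extension of $\tilde f$.

(ii) Theorem 5.6 leaves open whether (ii) ⇒ (i) holds in every Banach space. A counterexample would have type $p$ and would be $r$-smoothable for all $r<p$, without being $p$-smoothable.
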